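# SHARP THRESHOLDS FOR EXPONENTIAL CONSISTENCY OF LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Independent observations from a measure $P\in\mathscr P$ are considered, together with all estimators whose likelihood is at least a fixed fraction of the likelihood of $P$. Pfaff (1982) derived exponential bounds for such estimators from compactness, dimension and moment conditions. We derive them from a worst-case error probability lying below a universal threshold. If the likelihood ratios are bounded by $B$, an error probability below $1/e$ for the fraction $1/B$, at a single sample size, forces exponential consistency. The best exponent is determined exactly. Under a tail bound for the envelope of the likelihood ratios, an asymptotic error probability below $1/2$ at a given polynomial rate forces exponential tails at that rate. Neither threshold can be raised. If the Kullback–Leibler divergence is locally bounded by a multiple of the squared Hellinger distance, we obtain necessary and sufficient conditions for all these estimators to satisfy Pfaff's sub-Gaussian bound.

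*Key words and phrases.* Maximum likelihood, quick consistency, exponential bounds, reverse Chernoff inequality.

## 1. Introduction

Let $\mathscr P$ be a dominated family of probability measures, let $d$ be the Hellinger distance, and let $x_1,x_2,\dots$ be independent with law $P\in\mathscr P$. Pfaff (1982) proved that quasi maximum likelihood estimators satisfy

$$P^n\{d(\hat P_n,P)>\varepsilon\}\le e^{-c(\varepsilon)n}\quad\text{for large }n \tag{1.1}$$

under conditions of Wald's type. Adding a dimension condition and a moment condition on the increments of the log-likelihood, he deduced

$$P^n\{\sqrt n\,d(\hat P_n,P)>h\}\le e^{-ch^2},\qquad n\ge1,\ h\ge h_0. \tag{1.2}$$

Write $L_n(Q)$ for the likelihood ratio of $Q$ to $P$. The only property of the estimator that enters his bounds is

$$L_n(\hat P_n)\ge\gamma\quad\text{for a fixed }\gamma>0. \tag{1.3}$$

This is the class of estimators in Wald (1949, Theorem 2). We ask how far the hypotheses of (1.1) and (1.2) can be weakened for this class.

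Other proofs of such bounds also impose structure on the family. Ibragimov and Has'minskii (1981) use Hölder conditions on the likelihood process. Birgé and Massart (1993), Wong and Shen (1995) and van de Geer (2000) use entropy with bracketing. Recently, Kaji (2026) has relaxed the boundedness assumptions in the bracketing approach, and Barnes and Dytso (2026) have obtained sub-Gaussian bounds in smooth parametric models. Our conditions involve no dimension, entropy or smoothness.

The first result concerns (1.1). Suppose that $L_1(Q)\le B$ on an open set $A\subseteq\mathscr P$, where $B>1$, and that for one sample size $k$

$$P^k\{\sup\nolimits_{Q\in A}L_k(Q)>1/B\}\le p<1/e .$$

Then every sequence satisfying (1.3) has

$$\limsup_{n\to\infty}P^n\{\hat P_n\in A\}^{(k+1)/n}\le e\,p\log(1/p)<1. \tag{1.4}$$

Theorem 3.1 gives the best possible bound for each $k$, $p$ and $B$, with a family attaining it.

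The second result concerns (1.2). Consider the conditions

$$\limsup_{n\to\infty}P^n\{\sup\nolimits_{d(Q,P)>h/\sqrt n}L_n(Q)>\gamma\}<\tfrac12\quad\text{for some }h\text{ and some }\gamma<1, \tag{1.5}$$

$$P\{\sup\nolimits_{d(Q,P)\le\rho}L_1(Q)>u\}\le C\rho^2u^{-a}\quad\text{for small }\rho\text{ and large }u, \tag{1.6}$$

where $a>0$. Together they turn (1.1) into (1.2), and the same holds for other losses and rates (Theorem 4.4). If the Kullback–Leibler divergence is $O(d^2)$ near $P$, as it is under Pfaff's assumptions, both conditions are also necessary for (1.2) to hold throughout the class (1.3) (Theorem 4.5). Condition (1.5) still has to be verified in a given model, but any proof of $\sqrt n$-consistency in probability for this class does so.

The principle that a probability bound can improve itself, up to the effect of single large summands, is familiar from Hoffmann-Jørgensen (1974) and Talagrand (1996). Here the bounds are one-sided and need no variances, and the thresholds are exact.

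The constant $1/e$ is that of Feige's (2006) conjecture on sums of nonnegative variables. The conjecture was proved by Fu et al. (2026) and Nie and Wei (2026), and refined by Ling (2026) and Han and Nie (2026). Theorem 3.1 rests on an extension of its identically distributed case to large deviations (Lemma 3.3). The use of such inequalities to count subsets with nonnegative sum goes back to Alon, Huang and Sudakov (2012).

Section 2 fixes the notation, Sections 3 and 4 state the results, and Section 5 gives the examples that limit them. The proofs are in Section 6.

## 2. Preliminaries

Let $h_Q$ be a density of $Q\in\mathscr P$ on the sample space $X$, and put $d(P,Q)^2=1-\int(h_Ph_Q)^{1/2}$. We assume that $(\mathscr P,d)$ is separable, and we fix an enumerated countable dense set $S$ containing $P$. For $A\subseteq\mathscr P$ define

$$g_Q=\log(h_Q/h_P),\qquad Z_n(A)=\sup_{Q\in A\cap S}\sum_{i=1}^n g_Q(x_i),$$

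with $\sup\emptyset=-\infty$. As in Pfaff (1982, Lemma 2.1), $L_n$ is formed from separable versions of the likelihood. Thus $\log\sup_AL_n=Z_n(A)$ almost surely for open $A$.

The Kullback–Leibler divergence is denoted by $K$, so that $K(P,Q)=-\int g_Q\,dP$. For Bernoulli laws we write

$$\operatorname{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$

**2.1. Definition.** Estimators $\hat P_n$ form a *Wald sequence* with coefficient $\gamma\in(0,1]$ if (1.3) holds almost surely for all large $n$. They form a *quasi maximum likelihood sequence* with coefficient $\gamma$ if $L_n(\hat P_n)\ge\gamma\sup_{\mathscr P}L_n$ almost surely wherever the supremum is finite.

If the likelihood is almost surely bounded for large $n$, every quasi maximum likelihood sequence is a Wald sequence. For a Wald sequence, an open set $A$ and large $n$,

$$\{\hat P_n\in A\}\subseteq\{Z_n(A)\ge\log\gamma\}\quad\text{a.s.} \tag{2.2}$$

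A *loss* is a continuous function $w:\mathscr P\to[0,1]$ with $w(P)=0$. We abbreviate $Z_n(\{Q:w(Q)>r\})$ by $Z_n(w>r)$, and similarly for other sets.

**2.3. Remark.** For $\gamma<1$ there is a *least favourable* Wald sequence, for which

$$\{Z_n(w>r)>\log\gamma\}\subseteq\{w(\hat P_n)>r/2\}\quad\text{for all }r>0 .$$

To obtain it, call $Q\in S$ a candidate if $\sum g_Q(x_i)>\log\gamma$. Choose the first candidate whose loss is at least half the supremum of the losses of all candidates. Replacing $\log\gamma$ by $Z_n(\mathscr P)+\log\gamma$, where this is finite, gives a least favourable quasi maximum likelihood sequence.

## 3. Exponential consistency from one sample size

**3.1. Theorem.** *Let $k\ge1$ and $0<b\le t$. Put $\xi=k+t/b$ and $p^*=(1-1/\xi)^k$. Consider open sets $A\subseteq\mathscr P$ such that*

$$g_Q\le b\ \ P\text{-a.s. for }Q\in A,\qquad P^k\{Z_k(A)>-t\}\le p. \tag{3.2}$$

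(i) *If $0<p<p^*$, every Wald sequence satisfies*

$$\limsup_{n\to\infty}\frac1n\log P^n\{\hat P_n\in A\}\le-\operatorname{kl}\bigl(1/\xi,\,1-p^{1/k}\bigr).$$

(ii) *For every $k,b,t$ and $0<p<p^*$ there are $\mathscr P$, $P$ and $A$ satisfying (3.2) for which every quasi maximum likelihood sequence gives equality in* (i).

(iii) *For $p=p^*$ there are $\mathscr P$, $P$ and $A$ satisfying (3.2), with $A$ at positive distance from $P$, for which every quasi maximum likelihood sequence has $P^n\{\hat P_n\in A\}\to1/2$.*

PROOF. See Section 6.3 for (i) and Example 5.1 for (ii) and (iii).

The size of $A$ does not appear in the exponent. The proof reduces an arbitrary set $A$ to a single random variable and then applies the following reverse Chernoff inequality.

**3.3. Lemma.** *Let $W,W_1,\dots,W_k$ be independent, identically distributed and nonnegative. Let $\xi\ge k+1$ and $0<p<(1-1/\xi)^k$. If $\Pr\{W_1+\dots+W_k<\xi\}\le p$, then*

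$$\sup_{\theta\ge0}\bigl\{-\log Ee^{-\theta(W-1)}\bigr\}\ge\operatorname{kl}\bigl(1/\xi,\,1-p^{1/k}\bigr).$$

*Equality holds if $W=0$ with probability $p^{1/k}$ and $W=\xi$ otherwise.*

PROOF. See Section 6.2.

For identically distributed summands, the sharp Feige inequality of Fu et al. (2026) says that the hypothesis forces $EW>1$, that is, that the supremum is positive. Lemma 3.3 determines its least value. Lower tail estimates in terms of the Chernoff exponent, without sharp constants, were given by Jain and Pruitt (1987).

**3.4. Remark.** For $t=b$ we have $p^*=(k/(k+1))^k$, which decreases to $1/e$. So $1/e$ is the best threshold valid for all $k$. With $\Lambda=\log(1/p)$, the function $(k+1)\operatorname{kl}(1/(k+1),1-e^{-\Lambda/k})$ is nonnegative at $\Lambda=1$ and has derivative

$$1-\frac1{k(e^{\Lambda/k}-1)}\ge1-\frac1\Lambda .$$

For $\Lambda>1$ it is therefore at least $\Lambda-1-\log\Lambda$, which is also its limit as $k\to\infty$. This proves (1.4) and shows that its right side is the best one independent of $k$.

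## 4. Quick consistency and exponential tails

For a loss $w$, the counterparts of (1.1) and (1.2) are the following.

- **(E1)** For every $\varepsilon>0$ there is $c>0$ with $P^n\{w(\hat P_n)>\varepsilon\}\le e^{-cn}$ for large $n$.
- **(E2)** There are $c,h_0>0$ with $P^n\{n\,w(\hat P_n)>h\}\le e^{-ch}$ for $n\ge1$, $h\ge h_0$.

The choice $w=d(\cdot,P)^2$ gives (1.1) and (1.2). For a family homeomorphically parametrized by $(\Theta,\Delta)$ and a rate $n^{-\lambda}$, take $w=\min\{1,\Delta(\theta,\theta_0)\}^{1/\lambda}$. Then (E2) yields, for large $n$ and $h$ and some $c>0$,

$$P^n\{n^\lambda\Delta(\hat\theta_n,\theta_0)>h\}\le e^{-cn}+\exp(-ch^{1/\lambda}).$$

This is the form of Pfaff's relation (5.3).

**4.1. Condition.** There are $\gamma\in(0,1)$ and $H<\infty$ such that

$$\limsup_{n\to\infty}P^n\{Z_n(w>H/n)>\log\gamma\}<\tfrac12 .$$

**4.2. Condition.** There are $r_0\in(0,1]$ and $a,C,y_0>0$ such that

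$$P\{Z_1(w\le r)>y\}\le C\,r\,e^{-ay}\qquad\text{for }0<r\le r_0,\ y\ge y_0 .$$

**4.3. Condition.** There are $r_1\in(0,1]$ and $C_0>0$ such that $K(P,Q)\le C_0w(Q)$ whenever $w(Q)\le r_1$.

By Remark 2.3, Condition 4.1 holds if $n\,w(\hat P_n)$ is bounded in probability for every Wald sequence. Condition 4.2 holds with $r_0=1$ if the likelihood ratios are uniformly bounded above. It also holds if $g_Q\le w(Q)^{1/2}m$ for small $w(Q)$, where the function $m$ has an exponential moment under $P$. Condition 4.3 is used only for the converse.

**4.4. Theorem.** *Under Conditions 4.1 and 4.2 there are $c,h_0>0$ such that*

$$P^n\{Z_n(h/n<w\le r_0)>-ch\}\le e^{-ch},\qquad n\ge1,\ h\ge h_0 .$$

*Consequently every Wald sequence satisfying* (E1) *satisfies* (E2). *If $r_0=1$, every Wald sequence satisfies* (E2). *The theorem becomes false if "$<\frac12$" in Condition 4.1 is replaced by "$\le\frac12$".*

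PROOF. See Section 6.6 and Example 5.1.

**4.5. Theorem.** *Under Condition 4.3 the following are equivalent.*

(i) *Every Wald sequence satisfies* (E2).

(ii) *Every Wald sequence satisfies* (E1), *and Conditions 4.1 and 4.2 hold.*

*For $w=d(\cdot,P)^2$, Condition 4.3 follows from Condition 3.8 of Pfaff* (1982).

PROOF. See Section 6.7.

There is also a version that refers to quasi maximum likelihood estimators alone.

**4.6. Corollary.** *Assume Condition 4.2 with $r_0=1$, and assume that the log-likelihood ratio statistic $Z_n(\mathscr P)$ is bounded in probability. If $n\,w(\hat P_n)$ is bounded in probability for every quasi maximum likelihood sequence, then every such sequence satisfies* (E2).

PROOF. See Section 6.8.

Example 5.2 shows that Condition 4.2 cannot be omitted from Theorem 4.5(ii). Example 5.3 shows that the assumption on $Z_n(\mathscr P)$ cannot be omitted from the corollary.

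## 5. Examples

All families in this section are countable. We take $S=\mathscr P$, the ordinary product likelihoods, and $w=d(\cdot,P)^2$. Measures that place extra mass near the observations are a classical device; see Bahadur (1958).

**5.1. Example.** (The extremal families.) Let $k,b,t,\xi$ be as in Theorem 3.1, let $0<p\le p^*$, and put $\pi=1-p^{1/k}\ge1/\xi$. Let $X$ consist of $\{0,1\}\times[0,1)$ and one further point $*$. Under $P$, an observation is $(v,u)$, where $v$ is Bernoulli$(\pi)$ and $u$ is uniform and independent of $v$. Put $g=b(1-\xi v)$.

Let $J\subseteq[0,1)$ be a finite union of half-open rational intervals of total length at most $e^{-b}/2$. Let $Q_J$ have $P$-density $e^g1_J(u)$ off $*$ and its remaining mass at $*$. That mass is at least $1/2$, so $d(P,Q_J)^2\ge1-2^{-1/2}$. Let $A$ be the set of all $Q_J$, and let $\mathscr P=\{P\}\cup A$.

Every finite set of points is covered by some $J$. Hence

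$$Z_n(A)=b(n-\xi N_n),\qquad N_n=v_1+\dots+v_n .$$

In particular $Z_k(A)>-t$ exactly when $N_k=0$, so (3.2) holds. Every quasi maximum likelihood sequence satisfies

$$\{Z_n(A)>-\log\gamma\}\subseteq\{\hat P_n\in A\}\subseteq\{Z_n(A)\ge\log\gamma\}.$$

If $p<p^*$, both outer events have probability $\exp\{-n\operatorname{kl}(1/\xi,\pi)+o(n)\}$. If $p=p^*$, their probabilities tend to $1/2$ by the central limit theorem. This proves Theorem 3.1(ii) and (iii).

For $p=p^*$, Condition 4.2 holds with $r_0=1$, and the probability in Condition 4.1 tends to $1/2$ for every $\gamma$ and $H>0$. The estimators are nevertheless inconsistent. This proves the last assertion of Theorem 4.4.

**5.2. Example.** (Quick consistency without Gaussian tails.) Let $P$ be uniform on $[0,1)$. For $j\ge2$ put $r_j=4^{-j}$, and choose disjoint intervals $D_j$ of length $r_j/j^2$. Cut $D_j$ into $2^j$ equal cells. Let $A_j$ consist of the measures $(1-r_j)P+r_jU$, with $U$ uniform on one cell, and let $\mathscr P=\{P\}\cup\bigcup_jA_j$.

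For $Q\in A_j$, the affinity $1-d(P,Q)^2$ lies between $(1-r_j)^{1/2}$ and $(1-r_j)^{1/2}+r_j/4$. Therefore

$$r_j/4\le d(P,Q)^2\le r_j,\qquad K(P,Q)\le-\log(1-r_j)\le2r_j .$$

So Condition 4.3 holds. Only finitely many measures lie outside any ball about $P$, so every Wald sequence satisfies (E1).

Fix $\gamma$ and write $s_j=nr_j$. If $s_j>\log(1/\gamma)$, then $Z_n(A_j)\ge\log\gamma$ requires an observation in $D_j$. Together with Markov's inequality for $L_n^{1/2}$, this gives

$$P^n\{Z_n(A_j)\ge\log\gamma\}\le\min\{s_j/j^2,\ \gamma^{-1/2}2^je^{-s_j/4}\}.$$

Let $j_n$ be the least $j$ with $s_j\le8j$, so that $j_n\to\infty$. The first bound sums to $O(1/j_n)$ over $j\ge j_n$. For $j<j_n$ the second is at most $\gamma^{-1/2}e^{-s_j/8}$, and these terms sum to $o(1)$. Hence Condition 4.1 holds, and every Wald sequence is $\sqrt n$-consistent.

Now take $n=j4^{j-1}$. With probability asymptotic to $1/(4j)$, some observation lies in $D_j$ and none lies in $\bigcup_{l>j}D_l$. On this event $Z_n(A_j)\ge j(\log2-\frac12)$, whereas $Z_n(A_l)\le0$ for $l>j$. For large $j$, every quasi maximum likelihood sequence therefore satisfies

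$$P^n\{n\,d(\hat P_n,P)^2\ge j/16\}\ge\frac1{5j}.$$

Thus no bound that is uniform in $n$ can be of smaller order than $h^{-2}$, and (1.2) fails.

**5.3. Example.** (An unbounded likelihood ratio statistic.) Take Example 5.1 with $k=b=t=1$ and $p=1/2$, so that $Z_n(A)$ is a simple random walk. For each $j\ge1$ add the set $B_j$ of probability measures with $P$-density proportional to $\exp\{2^{-j/4}1_J(u)\}$. Here $J$ is a nonempty union of at most $2^j$ dyadic intervals of length $2^{-10j}$. All likelihood ratios are at most $e$, and $d(P,Q)^2\le2^{1-9j}$ on $B_j$.

For $2^{j-1}<n\le2^j$ we have $Z_n(B_j)\ge n2^{-j/4}-n2^{1-9j}\ge n^{3/4}/2$. The sets $B_l$ with $2^{1-9l}>1/n$ contain $\exp\{O(n^{1/9}\log n)\}$ measures in all. By Markov's inequality, their largest log-likelihood ratio is below $\sqrt n$ with probability tending to one. Also $Z_n(A)=O_P(\sqrt n)$. Hence every quasi maximum likelihood sequence satisfies $P^n\{n\,d(\hat P_n,P)^2\le1\}\to1$.

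On the other hand, $Z_n(\mathscr P\setminus A)=o_P(n)$. Indeed, the sets $B_j$ with $j>l$ contribute at most $n2^{-l/4}$, and the remaining measures are finite in number. This variable depends only on the $u_i$, so it is independent of $Z_n(A)$. For every $\eta>0$ and large $n$ we obtain

$$P^n\{\hat P_n\in A\}\ge\tfrac12P^n\{Z_n(A)>\eta n\}.$$

The exponential rate of the right side tends to zero with $\eta$. So even (1.1) fails.

## 6. Proofs

We begin with an inequality between a lower tail probability and a truncated mean. Inequalities of this kind are the core of Ling (2026, Claim 3.2) and of Han and Nie (2026). We claim no novelty for the lemma, and include a short proof of the form we need.

**6.1. Lemma.** *Let $U_1,\dots,U_k$ be independent and centred, with $U_i\ge-\mu$, where $\mu>0$. Put $V=\sum U_i$. If $p=\Pr\{V<y\}>0$, then*

$$k(p^{-1/k}-1)\,E(y-\mu-V)^+\le E[-V;\,V<y].$$

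PROOF. By scaling, let $\mu=1$. We use induction on $k$. Put $U=U_k$, $V'=V-U$, and

$$F(z)=\Pr\{V'<z\},\qquad G(z)=E(z-V')^+,\qquad D(z)=E[-V';\,V'<z]\ge0 .$$

If $G(z-1)>0$, then $F(z)>0$, and the arithmetic–geometric mean inequality gives

$$k(p^{-1/k}-1)\le(k-1)\bigl(F(z)^{-1/(k-1)}-1\bigr)+F(z)/p-1 .$$

For $k=1$ this holds with the first term on the right omitted, because then $F(z)=1$. Using the induction hypothesis when $k>1$, we get for all $z$

$$k(p^{-1/k}-1)\,G(z-1)\le D(z)+G(z-1)\bigl(F(z)/p-1\bigr).$$

Insert $z=y-U$ and take expectations. We have $EF(y-U)=p$ and

$$E[-V;\,V<y]=ED(y-U)-E[UF(y-U)].$$

It therefore suffices to show that

$$\operatorname{Cov}\bigl(\varphi(U),F(y-U)\bigr)\le0,\qquad\text{where }\varphi(u)=pu+G(y-1-u).$$

From $G(z-1)\ge G(z)-F(z)$ and Jensen's inequality,

$$E\varphi(U)\ge EG(y-U)-p\ge G(y)-p=\varphi(-1).$$

Since $\varphi$ is convex, $\varphi-E\varphi(U)$ is nonpositive on an initial interval of $[-1,\infty)$ and positive afterwards. The function $u\mapsto F(y-u)$ is nonincreasing, so the covariance is nonpositive. □

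**6.2. Proof of Lemma 3.3.** The equality case is a direct computation. Replacing $W$ by $\min(W,\xi)$ preserves the hypothesis and does not increase the supremum, so let $W$ be bounded. If $\operatorname{ess\,inf}W>1$, the supremum is infinite. So let $\operatorname{ess\,inf}W\le1$, and write $\Sigma=W_1+\dots+W_k$.

Under $\Pr_\theta$ let the $W_i$ be independent, with their law tilted by $e^{-\theta W}$. Define functions of $\theta\ge0$ by

$$\mu=E_\theta W,\qquad(1-\pi)^k=\Pr\nolimits_\theta\{\Sigma<\xi\},\qquad\tau=k\mu-E_\theta[\Sigma\mid\Sigma<\xi].$$

Then $0\le\tau\le k\mu$. With $I(\theta)=-\log Ee^{-\theta(W-1)}$, differentiation gives

$$I'=\mu-1,\qquad-\frac{k\pi'}{1-\pi}=\tau .$$

We have $\pi(0)\ge1-p^{1/k}>1/\xi$. As $\theta\to\infty$, the tilted law concentrates at $\operatorname{ess\,inf}W$, so $\pi\to0$. Let $\theta_1$ be the first point with $\pi=1/\xi$.

On $[0,\theta_1]$ put $z=\tau/(k\pi\xi)$. We claim that

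$$\mu-1\ge z(\pi\xi-1). \tag{6.2.1}$$

If $z\ge1$, this follows from $\mu\ge\tau/k=z\pi\xi$. If $z<1$, apply Lemma 6.1 under $\Pr_\theta$, with $U_i=W_i-\mu$ and $y=\xi-k\mu$. Bounding $E_\theta(\xi-\mu-\Sigma)^+$ from below by $E_\theta[\xi-\mu-\Sigma;\,\Sigma<\xi]$, we obtain

$$\frac{k\pi}{1-\pi}\bigl(\xi-(k+1)\mu+\tau\bigr)\le\tau .$$

This rearranges to $(k+1)\mu\ge(1-z)\xi+(k+1)z\pi\xi$. Since $\xi\ge k+1$, (6.2.1) follows.

The right side of (6.2.1) equals $-\frac d{d\theta}\operatorname{kl}(1/\xi,\pi(\theta))$. Integration over $[0,\theta_1]$ gives

$$I(\theta_1)\ge\operatorname{kl}(1/\xi,\pi(0))\ge\operatorname{kl}(1/\xi,1-p^{1/k}).\qquad\square$$

**6.3. Proof of Theorem 3.1(i).** By mapping $x$ to $(g_Q(x))_Q\in[-\infty,b]^{A\cap S}$, we may take $X$ to be a compact metric space when studying the variables $Z_n(A)$. Put

$$\Gamma=\{Z_k(A)\le-t\}\subseteq X^k,\qquad E_n=\{Z_n(A)>\log\gamma-1\}.$$

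Suppose that $P^n(E_n)\ge e^{-cn}$ along a subsequence. By (2.2) it is enough to prove $c\ge\operatorname{kl}(1/\xi,1-p^{1/k})$.

Let the sample have the exchangeable law $\mathbb Q_n=P^n(\cdot\mid E_n)$. Choose the first $Q\in A\cap S$ with $\sum g_Q(x_i)>\log\gamma-1$, and put

$$W_i=\min\{\xi,\,1-g_Q(x_i)/b\}\in[0,\xi].$$

Let $R_n$ be the empirical measure of the pairs $(x_i,W_i)$. Along a further subsequence, $R_n$ converges in law to a random probability measure $R$ on $X\times[0,\xi]$. Denote its first marginal by $R_X$, and write $\Sigma$ for the sum of $k$ second coordinates. We show that almost surely

$$\int W\,dR\le1,\qquad K(R_X,P)\le c,\qquad R^k(\Gamma\times\{\Sigma<\xi\})=0. \tag{6.3.1}$$

The first relation follows from $\int W\,dR_n\le1+O(1/n)$.

For the second, consider a closed set of probability measures on $X$ that is disjoint from $\{K(\cdot,P)\le c\}$. By compactness and lower semicontinuity, $\inf K(\cdot,P)>c$ on this set. By Sanov's theorem, the first marginal of $R_n$ lies in it with $\mathbb Q_n$-probability tending to zero. The second relation follows.

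For the third, note that if $k$ distinct indices have $\sum W_i<\xi$, then they have $\sum g_Q(x_i)>-t$. The corresponding observations therefore lie outside $\Gamma$. Let $O\supseteq\Gamma$ be open. By superadditivity of relative entropy, the $\mathbb Q_n$-law of $(x_1,\dots,x_k)$ has divergence at most $cn/\lfloor n/k\rfloor\le2ck$ from $P^k$. The entropy inequality for an event then yields

$$E\,R_n^k(O\times\{\Sigma<\xi\})\le\frac{k^2}n+\mathbb Q_n\{(x_1,\dots,x_k)\in O\setminus\Gamma\}\le\frac{k^2}n+\frac{2ck+\log2}{\log(1/P^k(O\setminus\Gamma))}.$$

The set $O\times\{\Sigma<\xi\}$ is open, so the bound passes to $R$ without the term $k^2/n$. Letting $P^k(O\setminus\Gamma)\to0$ proves the third relation.

Fix one $R$ satisfying (6.3.1), and let $\rho=dR_X/dP$. Define a law $\tilde P$ for $(x,W)$ as follows. Draw $x$ from $P$. If $\rho(x)>0$, draw $W$ from its conditional law under $R$; otherwise set $W=\xi$. Then $dR/d\tilde P=\rho$, so $K(R,\tilde P)\le c$.

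On $\{\Sigma<\xi\}$ all $k$ values $\rho(x_i)$ are $\tilde P^k$-almost surely positive. So the third relation in (6.3.1) holds for $\tilde P$ too, and

$$\tilde P^k\{\Sigma<\xi\}\le1-P^k(\Gamma)\le p .$$

For $\theta\ge0$, Jensen's inequality gives

$$-\log\int e^{-\theta(W-1)}d\tilde P\le K(R,\tilde P)+\theta\int(W-1)\,dR\le c .$$

Lemma 3.3 completes the proof. □

The threshold in Theorem 4.4 exceeds $1/e$ because Condition 4.1 allows us to average over sample sizes. The next two lemmas do this. For processes without positive jumps, the ratio $\psi/(\theta\psi')$ below is the classical exact value of $\Pr\{Y_T>0\}$; see Bertoin (1996, Chapter VII).

**6.4. Lemma.** *Let $Y$ be a compound Poisson process with linear drift, whose Lévy measure $\nu$ has finite support in $(-\infty,b]$, where $b>0$. Assume $EY_1>0$. If $T$ is an independent exponential time and $0<\epsilon<1$, then*

$$\Pr\{Y_T\ge-b/\epsilon\}\ge\tfrac12-\epsilon .$$

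PROOF. Let $T$ have rate $q$. Choose $\theta>0$ with $\psi(\theta)=q$, where

$$\psi(\theta)=\log Ee^{\theta Y_1}=\theta EY_1+\int(e^{\theta y}-1-\theta y)\,\nu(dy).$$

Under the change of measure $e^{\theta Y_s-qs}$, the process $Y$ is a Lévy process with jumps at most $b$ and mean $\psi'(\theta)>0$. Let $U$ be its expected occupation measure. Then $\Pr\{Y_T\in dy\}=qe^{-\theta y}U(dy)$.

For $z\ge0$, the process first enters $[z,\infty)$ at a point of $[z,z+b]$. The strong Markov property gives

$$q\int_{[z,\infty)}e^{-\theta(y-z)}U(dy)\le q\int_{[-b,\infty)}e^{-\theta y}U(dy)=\Pr\{Y_T\ge-b\}. \tag{6.4.1}$$

Integrating over $0\le z\le R$, and using $q\int e^{-\theta y}U(dy)=1$, we find

$$\bigl(qU[0,R]-1\bigr)/\theta\le R\Pr\{Y_T\ge-b\}.$$

The strong law and Fatou's lemma give $\liminf_{R\to\infty}U[0,R]/R\ge1/\psi'(\theta)$. Hence

$$\Pr\{Y_T\ge-b\}\ge\frac{\psi(\theta)}{\theta\psi'(\theta)}\ge\frac1{2+\theta b}.$$

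The last step uses the inequality $u(e^u-1)\le(2+u^+)(e^u-1-u)$, valid for all real $u$. This proves the lemma if $\theta b\le4\epsilon$.

Relation (6.4.1) also gives $\Pr\{Y_T\ge z\}\le e^{-\theta z}$. Thus $EY_T^-\le EY_T^+\le1/\theta$. If $\theta b>4\epsilon$, Markov's inequality yields $\Pr\{Y_T<-b/\epsilon\}\le1/4$. □

**6.5. Lemma.** *Let $t,s_0,y_0,a,C_1>0$ and $0<\epsilon<1$, and put $\zeta(b)=C_1e^{-ab}$. There are $\delta>0$, levels $b_1,b_2\ge y_0$ and numbers $\sigma_1,\sigma_2\ge s_0/\epsilon$ with the following property. Let $\nu$ be a finite measure with finite support such that*

$$\int y\,\nu(dy)>-\delta,\qquad\kappa(b):=\int(y-b)^+\nu(dy)\le\zeta(b)\quad\text{for }b=b_1,b_2 .$$

*Let $Y$ be the compound Poisson process with Lévy measure $\nu$. Then, for at least one $\sigma\in\{\sigma_1,\sigma_2\}$, an independent exponential time $T$ with mean $\sigma$ satisfies*

$$\Pr\{Y_T>-t,\ \epsilon\sigma\le T\le\sigma/\epsilon\}\ge\tfrac12-4\epsilon .$$

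PROOF. For any $b,\sigma>0$, truncate the jumps from above at $b$, add the drift $\delta+\kappa(b)$, and apply Lemma 6.4. Since $T\notin[\epsilon\sigma,\sigma/\epsilon]$ has probability at most $2\epsilon$,

$$\Pr\Bigl\{Y_T\ge-\frac{b+(\delta+\kappa(b))\sigma}\epsilon,\ \ \epsilon\sigma\le T\le\frac\sigma\epsilon\Bigr\}\ge\frac12-3\epsilon. \tag{6.5.1}$$

Put $b_0=\epsilon t/4$, $\sigma_1=s_0/\epsilon$ and $\eta=b_0/\sigma_1$. Choose $b_1\ge\max(y_0,b_0)$ with $\zeta(b_1)\le\eta/2$, and put $\omega=\eta/(2b_1)$. Choose $b_2\ge y_0$ so large that $\sigma_2=1/\zeta(b_2)\ge\sigma_1$ and

$$\Bigl(1+\frac{b_2+2}{\epsilon b_0}\Bigr)(\omega\epsilon\sigma_2)^{-1/2}\le\epsilon. \tag{6.5.2}$$

Finally put $\delta=\min(\eta,1/\sigma_2)$.

If $\kappa(b_0)\le\eta$, use (6.5.1) with $b_0$ and $\sigma_1$. The lower bound for $Y_T$ there is at least $-3t/4$, as required.

Suppose that $\kappa(b_0)>\eta$. Since $(y-b_0)^+\le b_11\{y>b_0\}+(y-b_1)^+$, we have $\nu(b_0,\infty)\ge\omega$. The number of jumps exceeding $b_0$ up to time $s$ is Poisson with mean at least $\omega s$. So it takes each value with probability at most $(\omega s)^{-1/2}$.

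Condition on the sequence of sizes of these jumps and on all other jumps. At most $1+\ell/b_0$ values of their number place $Y_s$ in a given interval of length $\ell$. By (6.5.2),

$$\Pr\{-(b_2+2)/\epsilon\le Y_s\le0\}\le\epsilon\qquad\text{for }s\ge\epsilon\sigma_2 .$$

Combining this with (6.5.1) for $b_2$ and $\sigma_2$ proves the assertion. □

**6.6. Proof of Theorem 4.4.** We use the following theorem of Zaitsev (1983), which sharpens one of Le Cam (1965). Suppose that independent real variables are each nonzero with probability at most $\rho$. Form the compound Poisson law whose Lévy measure is the sum of their laws. Then its distribution function differs from that of their sum by at most $C_Z\rho$ everywhere, where $C_Z$ is an absolute constant.

Put $t=\log(1/\gamma)$, with $\gamma$ from Condition 4.1. Since $w\le1$, we may enlarge $H$ so that for some $p\in(0,1/2)$

$$P^k\{Z_k(w>r)>-t\}\le p\qquad\text{whenever }kr\ge H. \tag{6.6.1}$$

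Take the constants of Lemma 6.5 for $\epsilon=(\frac12-p)/8$, $s_0=\max(2H,4/\epsilon)$ and $C_1=8C/a$. Fix $n$ and $r<r_0$, and write

$$N=nr,\qquad A=\{r<w\le\min(2r,r_0)\},\qquad M=Z_1(A).$$

We shall prove, with constants independent of $n$ and $r$, that

$$P^n\{Z_n(A)>-\delta N\}\le C'e^{-c'N}\qquad\text{for }N\ge N_0. \tag{6.6.2}$$

*Large summands.* For $b\ge y_0$, Condition 4.2 gives $E\exp\{\frac a2(M-b)^+\}\le1+2Cre^{-ab}$. Therefore

$$P^n\Bigl\{\sum_i(M(x_i)-b)^+>\zeta(b)N\Bigr\}\le\exp(-2Ce^{-ab}N). \tag{6.6.3}$$

Let $E$ be the event that $Z_n(A)>-\delta N$ and that the event in (6.6.3) occurs for neither $b_1$ nor $b_2$. On $E$ choose the first $Q\in A\cap S$ with $\sum g_Q(x_i)>-\delta N$. The numbers $y_i=g_Q(x_i)$ are finite, and Lemma 6.5 applies to the measure $\nu$ that gives mass $1/N$ to each $y_i$. Thus $E$ is the union of two events $E_\sigma$, on which the conclusion of that lemma holds with $\sigma=\sigma_1$ and $\sigma=\sigma_2$ respectively.

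*Random blocks.* Fix one such $\sigma$, and put $L=\sigma/\epsilon$ and $m=\lfloor N/L\rfloor$. Take $u_1,\dots,u_n$ uniform on $[0,N]$ and $T_1,\dots,T_m$ exponential with mean $\sigma$, independent of one another and of the sample. The blocks

$$I_j=\{i:0\le u_i-(j-1)L<\min(T_j,L)\},\qquad j=1,\dots,m,$$

are disjoint. Let $\chi_j$ be the indicator of the event

$$|I_j|\ge H/r\quad\text{and}\quad\sup_{Q\in A\cap S}\sum_{i\in I_j}g_Q(x_i)>-t,$$

and let $\bar\chi$ be the average of the $\chi_j$. Given the blocks, the $\chi_j$ are independent, and their means are at most $p$ by (6.6.1). Hoeffding's (1963) inequality gives

$$\Pr\{\bar\chi\ge p+\epsilon\}\le e^{-2m\epsilon^2}. \tag{6.6.4}$$

Now condition instead on a sample in $E_\sigma$, and on $T_j=s\in[\epsilon\sigma,L]$. Each index belongs to $I_j$ independently with probability $s/N$. The mean of $|I_j|$ is $s/r\ge2H/r$, so Chebyshev's inequality gives $\Pr\{|I_j|<H/r\}\le4r/s\le\epsilon$. By Zaitsev's theorem, the distribution functions of $\sum_{i\in I_j}y_i$ and $Y_s$ differ by at most $C_ZL/N$, which is at most $\epsilon$ for large $N$.

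Integrating over $s$ and using Lemma 6.5, we obtain on $E_\sigma$

$$E[\bar\chi\mid x_1,\dots,x_n]\ge\tfrac12-6\epsilon=p+2\epsilon .$$

As $\bar\chi\le1$, the event in (6.6.4) has conditional probability at least $\epsilon$ on $E_\sigma$. Hence $P^n(E_\sigma)\le\epsilon^{-1}e^{-2m\epsilon^2}$. Together with (6.6.3), this proves (6.6.2).

*Conclusion.* Sum (6.6.2) over the values $r=2^jh/n<r_0$, $j\ge0$. This gives the displayed inequality of the theorem, with suitable $c$ and $h_0$.

Let $(\hat P_n)$ be a Wald sequence with coefficient $\gamma'$, and enlarge $h_0$ so that $ch_0>\log(1/\gamma')$. The event in (E2) is empty for $h\ge n$, so we may assume $n>h\ge h_0$ with $h_0$ large. If $r_0=1$, apply (2.2) to $\{w>h/n\}$. Otherwise apply it to $\{h/n<w<r_0\}$, and use (E1) to bound $P^n\{w(\hat P_n)\ge r_0\}$ by $e^{-c''n}\le e^{-c''h}$. In both cases (E2) follows. □

**6.7. Proof of Theorem 4.5.** Theorem 4.4 shows that (ii) implies (i). Assume (i). Then (E1) is immediate. Applying (E2) to a least favourable Wald sequence with coefficient $1/2$, we get $c,h_1>0$ with

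$$P^n\{Z_n(w>r)>-\log2\}\le e^{-cnr}\qquad\text{for }nr\ge h_1. \tag{6.7.1}$$

This implies Condition 4.1.

To prove Condition 4.2, let $r\le r_1/2$ and put

$$A=\{r<w\le2r\},\qquad M=Z_1(A),\qquad\alpha=P\{M>y\},\qquad n=\lfloor y/(8C_0r)\rfloor .$$

Choose $y_0\ge4$, independent of $r$, so that $y\ge y_0$ implies

$$nr\ge y/(16C_0)\ge\max(1,h_1)\quad\text{and}\quad e^{-cnr}<1/8 .$$

For $Q\in A$, let $V$ be a sum of $n-1$ independent copies of $g_Q$. Since $Ee^V\le1$, we have $EV^+\le1$. By Condition 4.3, $EV^-\le1+2C_0rn\le y/2$. So $\Pr\{V\ge-y\}\ge1/2$.

Where $M(x)>y$, let $Q(x)$ be the first $Q\in A\cap S$ with $g_Q(x)>y$. Each of the events

$$F_i=\Bigl\{M(x_i)>y,\ \sum_{j\ne i}g_{Q(x_i)}(x_j)\ge-y\Bigr\},\qquad i=1,\dots,n,$$

implies $Z_n(A)>0$. They satisfy $\alpha/2\le P^n(F_i)\le\alpha$ and $P^n(F_i\cap F_j)\le\alpha^2$ for $i\ne j$. The second moment inequality and (6.7.1) give

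$$\frac{n\alpha}{4(1+n\alpha)}\le e^{-cnr}<\frac18 .$$

Hence $n\alpha<1$, and

$$\alpha\le8e^{-cnr}/n\le8r\exp\{-cy/(16C_0)\}.$$

By Condition 4.3, $w(Q)=0$ only for $Q=P$. Summation over dyadic shells therefore gives Condition 4.2 with $r_0=r_1$.

Finally, assume Pfaff's Condition 3.8, and write $g=g_Q$, $K=K(P,Q)$ and $d=d(P,Q)$. That condition implies $K<\infty$ and $\operatorname{Var}g\le C_2d^2$ for small $d$. We also have $Ee^{g/2}=1-d^2$ and $E(e^{g/2}-1)^2\le2d^2$. As $d\to0$, both $g$ and $g+K$ tend to zero in probability, so $K\to0$. From $2(e^u-1-u)\le(e^u-1)^2+u^2$ we get

$$K=2d^2+2E(e^{g/2}-1-g/2)\le4d^2+(C_2d^2+K^2)/4 .$$

Once $K\le2$, this yields $K\le(8+C_2/2)d^2$. □

**6.8. Proof of Corollary 4.6.** Condition 4.2 with $r_0=1$ makes the likelihood almost surely bounded. So every quasi maximum likelihood sequence is a Wald sequence.

Choose $t>0$ with $P^n\{Z_n(\mathscr P)>t\}\le1/4$ for large $n$. Take a least favourable quasi maximum likelihood sequence with coefficient $e^{-t-1}$. On $\{Z_n(\mathscr P)\le t\}$, every $Q\in S$ with $\sum g_Q(x_i)>-1$ is a candidate. Hence

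$$P^n\{Z_n(w>H/n)>-1\}\le\tfrac14+P^n\{n\,w(\hat P_n)>H/2\}.$$

For large $H$ this gives Condition 4.1, and Theorem 4.4 applies. □

## References

ALON, N., HUANG, H. and SUDAKOV, B. (2012). Nonnegative $k$-sums, fractional covers, and probability of small deviations. *J. Combin. Theory Ser. B* **102** 784–796.

BAHADUR, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** 207–210.

BARNES, L. P. and DYTSO, A. (2026). Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107.

BERTOIN, J. (1996). *Lévy Processes*. Cambridge Univ. Press.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

FEIGE, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35** 964–984.

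FU, W., HAN, Y., WANG, G., YAN, J., ZHANG, P. and ZHOU, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

HAN, Y. and NIE, Z. (2026). A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

HOFFMANN-JØRGENSEN, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

JAIN, N. C. and PRUITT, W. E. (1987). Lower tail probability estimates for subordinators and nondecreasing random walks. *Ann. Probab.* **15** 75–101.

KAJI, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

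LE CAM, L. (1965). On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace* 179–202. Springer, New York.

LING, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

NIE, Z. and WEI, J. (2026). On Feige's conjecture. arXiv:2607.24528.

PFAFF, T. (1982). Quick consistency of quasi maximum likelihood estimators. *Ann. Statist.* **10** 990–1005.

TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WONG, W. H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

ZAITSEV, A. YU. (1983). On the accuracy of approximation of distributions of sums of independent random variables, which are nonzero with a small probability, by means of accompanying laws. *Theory Probab. Appl.* **28** 657–669.
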